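\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Short Proofs of True Skewness for Some Unimodal Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kovchegov, Negr\'on, Pertel and Wang determined which L\'evy, chi-squared, Weibull and skew-normal distributions are truly skewed, and gave two sufficient conditions for true positive skewness. We give short, self-contained proofs of these results by comparing two $p$-means directly. The first three families follow from one computation, which shows that a generalized gamma distribution is truly positively skewed exactly when its median exceeds its mode. The Mills ratio inequality needed for the fourth family follows from the same comparison, applied to a truncated normal distribution.
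\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{S:intro}

Pearson's three coefficients of skewness take their signs from the third central moment, from the mean minus the mode, and from the mean minus the median. These signs can disagree, even within the Weibull family \cite{Groeneveld}. Kovchegov \cite{Kovchegov} proposed a stronger notion of skewness under which they agree, and which also makes sense for many distributions without a mean.

Throughout, $X$ has a density $f$ that is positive on an interval $(L,R)$, possibly unbounded, and zero elsewhere. Put $\D=\{p\ge1:E|X|^{p-1}<\infty\}$ and
\[
G_p(a)=E\big[\sgn(X-a)\,|X-a|^{p-1}\big],\qquad p\in\D,\ a\in\R .
\]
The function $G_p$ is continuous and non-increasing. On $(L,R)$ it decreases strictly from positive to negative values.

\begin{definition}[Kovchegov \cite{Kovchegov}]
The \textbf{$p$-mean} of $X$ is the unique zero $\nu_p\in(L,R)$ of $G_p$.
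\end{definition}

\noindent Thus $\nu_1$ is the median, $\nu_2$ is the mean, and
\begin{equation}\label{test}
a<\nu_p\iff G_p(a)>0 .
\end{equation}
We call $f$ \emph{unimodal} if it has a unique mode $\nu_0$, is non-decreasing on $(L,\nu_0)$, and is non-increasing on $(\nu_0,R)$. For a decreasing density, $\nu_0=L$.

\begin{definition}[\cite{Kovchegov,KNPW}]
A unimodal distribution is \textbf{truly positively skewed} if $p\mapsto\nu_p$ is strictly increasing on $\{0\}\cup\D$, and \textbf{truly negatively skewed} if it is strictly decreasing there.
\end{definition}

\noindent As in \cite{KNPW}, the mode is included, and the terms are used only when $\D\ne\{1\}$. This holds for every named family below and is understood in the general criteria. The $p$-means and the mode commute with invertible affine maps. Hence changes of location and scale preserve true skewness, and reflection reverses its direction.

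\subsection{Earlier work on true skewness}

Kovchegov \cite[Theorem 1 and Lemma 2]{Kovchegov} showed that $\nu_p$ increases at $p$ if $f(\nu_p+x)-f(\nu_p-x)$ changes sign once, from negative to positive. His proof differentiates $\nu_p$ and finds the sign of the derivative by stochastic dominance. His examples include the gamma, and hence the chi-squared, distributions.

The main results of Kovchegov, Negr\'on, Pertel and Wang build on this criterion. They are the classification of four families \cite[Theorems 2.11--2.14]{KNPW} and two sufficient conditions \cite[Theorems 2.16 and 2.17, Corollary 2.18]{KNPW}. We prove all of these at full strength. We do not revisit the results of \cite{KNPW} on weak limits or on the smoothness and asymptotics of $\nu_p$.

Counting the crossings of a density and its reflection is a classical approach to the mean-median-mode inequalities and to the signs of odd moments; see \cite{GM,vanZwet,MacGillivray,Sato,Alsmeyer}. Lemma \ref{compare} below is a form of Kovchegov's criterion, proved by the standard variation-diminishing argument \cite{Karlin}. What we add is a shorter verification of its hypothesis in each case. No result from the literature is used in the proofs.

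\section{Results}

\subsection{Comparison of $p$-means}\label{Ss:compare}

For $a\in\R$ and $x\ge0$, let $h_a(x)=f(a+x)-f(a-x)$. Then
\begin{equation}\label{G}
G_p(a)=\int_0^\infty x^{p-1}h_a(x)\,dx .
\end{equation}

\begin{definition}
A function $g$ on an interval is \textbf{of type $(-,+)$} if there is $c\in[-\infty,\infty]$ such that $g(x)\le0$ for $x<c$ and $g(x)\ge0$ for $x>c$. Functions of constant sign are included.
\end{definition}

\begin{lemma}\label{compare}
Suppose that for every $a\in[\nu_1,R)$ the function $h_a$ is of type $(-,+)$ on $(0,\infty)$ and is not zero almost everywhere. Then $\nu_p$ is strictly increasing on $\D$.
\end{lemma}

\noindent The type of a function can be read from its derivative.

\begin{lemma}\label{integrate}
Let $g$ be continuous on $[s,t)$ and differentiable on $(s,t)$, where $t\le\infty$. If $g(s)\le0$ and $g'$ is of type $(-,+)$, then $g$ is of type $(-,+)$.
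\end{lemma}

\begin{proposition}[Kovchegov \cite{Kovchegov}]\label{decreasing}
A density that is strictly decreasing on $(L,R)$ is truly positively skewed.
\end{proposition}

\subsection{Truly skewed families}\label{Ss:families}

\begin{definition}
Let $k\ne0$ and $\beta$ be real numbers with $(\beta+1)/k>0$. The \textbf{generalized gamma distribution} (see \cite{Stacy,Crooks}) has density proportional to $x^\beta e^{-x^k}$ on $(0,\infty)$.
\end{definition}

\noindent Up to location and scale, $(k,\beta)=(-1,-\frac32)$ gives the L\'evy distribution, $(1,\frac n2-1)$ gives the chi-squared distribution with $n$ degrees of freedom, and $(k,k-1)$ gives the Weibull distribution with shape $k>0$.

\begin{definition}
The \textbf{skew-normal distribution} with shape $\alpha\in\R$ has density $2\phi(x)\Phi(\alpha x)$ on $\R$, where $\phi$ is the standard normal density and $\Phi$ is its distribution function.
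\end{definition}

\begin{theorem}\label{gengamma}
A generalized gamma distribution is truly positively skewed if and only if $\nu_0<\nu_1$. This inequality holds whenever $k\le3$.
\end{theorem}

\begin{corollary}[{\cite[Theorems 2.11--2.13]{KNPW}}]\label{three}
All L\'evy and chi-squared distributions are truly positively skewed. A Weibull distribution with shape $k>0$ is truly positively skewed exactly when $k<1/(1-\log2)$, and no Weibull distribution is truly negatively skewed.
\end{corollary}

\begin{theorem}[{\cite[Theorem 2.14]{KNPW}}]\label{skewnormal}
A skew-normal distribution is truly positively skewed, symmetric, or truly negatively skewed according as its shape $\alpha$ is positive, zero, or negative.
\end{theorem}

\subsection{Two criteria for true skewness}\label{Ss:criteria}

\begin{theorem}[{\cite[Theorem 2.16]{KNPW}}]\label{transform}
If $f$ is strictly decreasing on $(L,R)$, and $u$ is convex and strictly increasing there, then $u(X)$ is truly positively skewed.
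\end{theorem}

\noindent In the next statement, as in \cite{KNPW}, the inflection points cut $(0,\infty)$ into intervals on each of which $f$ is convex or concave.

\begin{theorem}[{\cite[Theorem 2.17 and Corollary 2.18]{KNPW}}]\label{inflection}
Let $(L,R)=(0,\infty)$, and let $f\in C^2(0,\infty)$ be unimodal. Assume one of the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are exactly two inflection points $\theta_1,\theta_2$, they satisfy $0<\theta_1<\nu_0<\theta_2$, and
\[
f'/f>1/\nu_0\ \text{ on }(0,\theta_1),\qquad f'/f>-1/\nu_0\ \text{ on }(\theta_2,\infty).
\]
\item There is exactly one inflection point $\theta_2$, and $\theta_2>\nu_0$.
\end{enumerate}
If also $2\nu_1>\nu_0+\theta_2$, then $X$ is truly positively skewed.
\end{theorem}

\section{Proofs}

Write $\ell=\log f$ and $\rho_a(x)=\ell(a+x)-\ell(a-x)$. Where it is defined, $\rho_a$ has the sign of $h_a$. It vanishes at $0$, and for differentiable $f$,
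\[
\rho_a'(x)=\ell'(a+x)+\ell'(a-x).
\]
If $(L,R)=(0,\infty)$ and $a>0$, then $h_a>0$ on $[a,\infty)$. To apply Lemma \ref{compare} on the half-line, it is therefore enough to check that $h_a$, or $\rho_a$, is of type $(-,+)$ on $(0,a)$.

\subsection{Proofs for Section \ref{Ss:compare}}

\begin{proof}[Proof of Lemma \ref{compare}]
Let $p<q$ lie in $\D$, and suppose that $a=\nu_p\ge\nu_1$. Since $G_p(a)=0$, equation \eqref{G} shows that $h_a$ takes both signs. It therefore changes sign at some $c\in(0,\infty)$, and
\[
G_q(a)=G_q(a)-c^{q-p}G_p(a)=\int_0^\infty(x^{q-p}-c^{q-p})\,x^{p-1}h_a(x)\,dx>0,
\]
because the integrand is non-negative and not zero almost everywhere. By \eqref{test}, $\nu_q>\nu_p$. The case $p=1$ shows that every $p$-mean is at least $\nu_1$, so the argument applies to all $p<q$ in $\D$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{integrate}]
Up to the point where $g'$ changes sign, $g$ is non-increasing and hence non-positive. After that point it is non-decreasing.
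\end{proof}

\begin{proof}[Proof of Proposition \ref{decreasing}]
Integrability makes $L$ finite, and $\nu_0=L<\nu_1$. For $a\in(L,R)$ we have $h_a<0$ on $(0,a-L)$ and $h_a\ge0$ on $(a-L,\infty)$. Apply Lemma \ref{compare}.
\end{proof}

\subsection{Proofs for Section \ref{Ss:families}}

\begin{proof}[Proof of Theorem \ref{gengamma}]
The condition $\nu_0<\nu_1$ is necessary by definition. If $k>0$ and $\beta\le0$, Proposition \ref{decreasing} applies. Otherwise $\beta/k>0$, and $x\ell'(x)=\beta-kx^k$ is strictly decreasing, with its zero at the mode $\nu_0=(\beta/k)^{1/k}$.

Fix $a\ge\nu_0$. For $0\le x<a$ put $y=a+x$, $z=a-x$ and $r=y/z$, so that $r$ increases from $1$ to $\infty$. Let
\[
S(x)=yz\,\rho_a'(x)=2a\beta-k(zy^k+yz^k).
\]
Then $S(0)=2a(\beta-ka^k)\le0$, with equality when $a=\nu_0$, and
\[
S'(x)=k\big(y^k-kzy^{k-1}+kyz^{k-1}-z^k\big)=z^k\,kQ(r),\qquad Q(r)=r^k-kr^{k-1}+kr-1 .
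\]

We claim that on $(1,\infty)$ the function $kQ$ is of type $(-,+)$, and is positive if $k\le3$. For $k\le2$ this is clear from
\[
kQ(r)=k(r^k-1)+k^2(r-r^{k-1}).
\]
For $k>2$ we use
\[
Q(1)=0,\qquad Q'(1)=k(3-k),\qquad Q''(r)=k(k-1)r^{k-3}(r-k+2).
\]
If $2<k\le3$, these give $Q>0$. If $k>3$, two applications of Lemma \ref{integrate} show that $Q$ is of type $(-,+)$. The claim follows.

Thus $S'$ is of type $(-,+)$ on $(0,a)$. By Lemma \ref{integrate} so is $S$, hence $\rho_a'$, and by the same lemma so is $\rho_a$. This holds for every $a\ge\nu_0$, so Lemma \ref{compare} gives true positive skewness when $\nu_0<\nu_1$.

Finally, let $k\le3$ and $a=\nu_0$. Then $S(0)=0$ and $S'>0$ on $(0,a)$, so $\rho_a>0$ there, and $h_a>0$ on $(0,\infty)$. Hence $G_1(\nu_0)>0$, that is, $\nu_0<\nu_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{three}]
The case $k\le1$ of Theorem \ref{gengamma} covers the L\'evy and chi-squared distributions and the Weibull distributions of shape at most $1$. For Weibull shape $k>1$ we have $\nu_0^k=1-1/k$. Also $\nu_1^k=\log2$, since $P(X>x)=e^{-x^k}$. Thus $\nu_0<\nu_1$ exactly when $k<1/(1-\log2)$.

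For any Weibull distribution, $\D=[1,\infty)$, and with $a=\nu_1$,
\[
G_p(a)\ge(2a)^{p-1}P(X>3a)-a^{p-1}>0
\]
for large $p$. Then $\nu_p>\nu_1$, which rules out true negative skewness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{skewnormal}]
The case $\alpha=0$ is the normal distribution, and changing the sign of $\alpha$ reflects the density. So let $\alpha>0$. Since $\Phi(s)=\int_0^\infty\phi(s-t)\,dt$, we have
\[
K(s):=\log\frac{\Phi(s)}{\phi(s)}=\log\int_0^\infty e^{st-t^2/2}\,dt .
\]
Fix $s$, and let $T$ have density $e^{st-t^2/2-K(s)}$ on $(0,\infty)$. Its cumulant generating function is $K(s+\cdot)-K(s)$, so $K'''(s)=E(T-ET)^3$. For this density, $\rho_a(x)=2(s-a)x$ has constant sign on $(0,a)$. By Lemma \ref{compare}, the mean of $T$ is smaller than its $4$-mean. By \eqref{test}, this says that $E(T-ET)^3>0$. Hence $K'''>0$ on $\R$.

Now let $f$ be the skew-normal density. The difference $\ell(x)-K(\alpha x)$ is a quadratic polynomial, so $\ell'''>0$. Consequently
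\[
\rho_a''(x)=\ell''(a+x)-\ell''(a-x)>0\qquad(a\in\R,\ x>0).
\]
Each $\rho_a$ is strictly convex on $[0,\infty)$ and vanishes at $0$, so it is of type $(-,+)$ and has at most one positive zero. By Lemma \ref{compare}, $\nu_p$ is strictly increasing on $\D$.

The function $\ell'(x)=-x+\alpha\phi(\alpha x)/\Phi(\alpha x)$ is convex and tends to $-\infty$ as $x\to\infty$, so it is strictly decreasing. As $\ell'(0)>0$, it has a unique zero, which is the mode $\nu_0$. For $a=\nu_0$ we have $\rho_a'(0)=0$, so $\rho_a>0$ on $(0,\infty)$. Hence $G_1(\nu_0)>0$, that is, $\nu_0<\nu_1$.
\end{proof}

\subsection{Proofs for Section \ref{Ss:criteria}}

\begin{proof}[Proof of Theorem \ref{transform}]
The inverse $w$ of $u$ is concave and strictly increasing on the open interval $u((L,R))$. It is therefore locally Lipschitz, with a positive, non-increasing right derivative $w'$. The density $(f\circ w)\,w'$ of $u(X)$ is strictly decreasing, and Proposition \ref{decreasing} applies.
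\end{proof}

\begin{proof}[Proof of Theorem \ref{inflection}]
In case (ii), put $\theta_1=0$. The density is convex on $(\theta_2,\infty)$, since a positive concave function there is not integrable. It is concave on $(\theta_1,\nu_0)$, since a convex function on $(\theta_1,\theta_2)$ has no strict interior maximum. The hypotheses give $\nu_0<\nu_1$.

Fix $a\ge\nu_1$ and put $x_0=a-\nu_0$. For $x\ge x_0$ we have $a+x\ge2\nu_1-\nu_0>\theta_2$. Follow $x\in(0,a)$ through three consecutive ranges, some of which may be empty.
\begin{enumerate}[label=(\arabic*)]
\item For $x\le x_0$ we have $\nu_0\le a-x<a+x$, so $h_a(x)\le0$.
\item For $x_0\le x\le a-\theta_1$, the function $f(a+x)$ is convex and $f(a-x)$ is concave. So $h_a$ is convex, and it starts at a non-positive value.
\item For $x>a-\theta_1$, which occurs only in case (i), the two bounds on $f'/f$ add up to $\rho_a'(x)>0$.
\end{enumerate}
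Once $h_a$ is positive, it therefore stays positive. So it is of type $(-,+)$, and Lemma \ref{compare} completes the proof.
\end{proof}

\begin{remark}\label{relax}
The same proof allows weaker hypotheses. In place of $2\nu_1>\nu_0+\theta_2$, assume that $\nu_0<\nu_1$ and that, for some $b\ge\theta_2$,
\[
f(y)\le f(2\nu_1-y)\qquad\text{for }\nu_1<y<b .
\]
In case (i), require only $f'/f\ge\kappa$ on $(0,\theta_1)$ and $f'/f\ge-\kappa$ on $(b,\infty)$, for some constant $\kappa$.

If $\nu_1\le a<y<b$, then $2a-y$ lies between $2\nu_1-y$ and $y$, so unimodality gives $f(2a-y)\ge f(y)$. Thus $h_a\le0$ up to $x_0=\max(a-\nu_0,b-a)$. Beyond this point, steps (2) and (3) apply as before, with $\rho_a'\ge0$ in (3).

Taking $b=\nu_1+\inf\{x>0:h_{\nu_1}(x)>0\}$ gives the variants in \cite[Remark 2.19]{KNPW}, with the necessary condition $\nu_0<\nu_1$ made explicit.
\end{remark}

\section{Discussion}

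\subsection{Comparison with the original proofs}

Lemma \ref{compare} compares $\nu_p$ with every later $\nu_q$ at once. It replaces the differentiability of $\nu_p$, the stochastic dominance theorem, and the continuation argument of \cite[Lemma 2.10]{KNPW}.

For the Weibull family, our function $S$ is, up to sign, the left side of \cite[(3.4)]{KNPW}. There it is expanded in a binomial series and studied in five cases, with Descartes' rule of signs for power series. Differentiating it once removes $\beta$, and homogeneity then removes $a$, leaving the four-term function $Q$. This is why one computation serves the whole generalized gamma family, with no estimate of the L\'evy or chi-squared median.

The reduction of the skew-normal case to $(\log\Phi)'''>0$, and the way the mode is then located, are from \cite{KNPW}. That paper obtains the inequality from a cited bound on the Mills ratio, due to Sampford \cite{Sampford}; see \cite{GU} for another proof. Here it is one more application of Lemma \ref{compare}.

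The proof of \cite[Theorem 2.17]{KNPW}, with its variants, uses five lemmas. They follow the first crossing point as $p$ varies and compare $f$ with auxiliary lines. The observations behind our steps (2) and (3) occur in \cite[Lemma 3.2]{KNPW}, where they are applied at that crossing point. Applied on whole intervals, they prove the theorem by themselves.

\subsection{The critical Weibull distribution}

The proof of Theorem \ref{gengamma} checks the type of $h_a$ for all $a\ge\nu_0$. It therefore shows that $\nu_p$ is strictly increasing on $\D$ also when $\nu_0=\nu_1$. In particular, for Weibull shape $k=1/(1-\log2)$ the $p$-means increase strictly on $[1,\infty)$. The limiting argument in \cite[Section 2.3]{KNPW} gives only that they are non-decreasing.

\end{document}
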